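# Sharp worst-case error bounds along the discrepancy curve and an adaptive choice of multiple regularization parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with the penalty $\alpha\|Bx\|^2+\beta\|x\|^2$ under a one-sided link condition of order $a$, for solutions of smoothness $p$. Lu and Pereverzev proved that all parameters satisfying the discrepancy principle are order optimal if $1\le p\le a$. For a discrepancy constant $c>1$ we determine the worst-case order of the error, over all operators satisfying the link condition, for every $p>0$ and every ratio $\beta:\alpha$. We then select a point of the discrepancy curve from the data and the spectral projections of $B$, without knowing $a$ or $p$. This point is order optimal for $p\in(0,a]\cup[1,a+2]$, and under the link condition alone no parameter choice has a larger range. For several commuting penalties, a product link condition and an explicit range of smoothness indices, the same rule attains the optimal anisotropic rate. In an example this rate is unattainable with any fixed ratios of the parameters.

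## 1. Introduction

The accuracy of Tikhonov regularization depends on how the penalizing operator $B$ is related to the problem operator $A$ and to the solution $x^\dagger$. If $m\|B^{-a}x\|\le\|Ax\|$ and $\|B^px^\dagger\|\le E$, the benchmark at noise level $\delta$ is $\delta^{p/(a+p)}$. A single penalty $\|B^sx\|^2$ reaches it for $s\le p\le a+2s$; see [1, 8, 13]. Under a two-sided link condition it also does so for $0<p<s$ [5, 13].

For the two penalties $\|Bx\|^2$ and $\|x\|^2$, the discrepancy principle defines a curve of parameters. Lu and Pereverzev [10, Theorem 2.1] showed that the whole curve reaches the benchmark when $1\le p\le a$. This interval is the intersection of the two one-penalty ranges, and it is empty for $a<1$. Their theorem does not describe the error for other $p$, nor does it say which point of the curve should then be used.

Several later papers take up the choice of the parameters. Order-optimal bounds and Newton-type solvers for the discrepancy curve are the subject of [11]. Ito, Jin and Takeuchi [6, 7] treat convex penalties and single out a point by balancing them. Their rates for the discrepancy principle assume a source condition for each penalty. Fornasier, Naumova and Pereverzyev [2] justify a modified discrepancy principle, and Gazzola and Reichel [3] maximize a quality measure over the admissible parameters. A compensatory property for a different, component-wise functional is proved in [12]. To our knowledge, neither the exact error along the curve nor a rule with the range obtained below has been given, although we have not been able to compare with the full text of [11].

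In Section 2 we bound the error at every point of the curve for every $p>0$. The bound contains [10, Theorem 2.1]. In Section 3 we select one point of the curve, using the spectral projections of $B$, and prove that it is order optimal on the *union* of the two one-penalty ranges. For $a\ge1$ this replaces $[1,a]$ by $(0,a+2]$. Section 4 shows that both results are sharp in the worst case. In Section 5 we pass to several commuting penalties under a joint link condition, and show that freely varying parameters can gain a power of $\delta$ over every fixed combination of the penalties.

## 2. Error bound along the discrepancy curve

Let $A:X\to Y$ be a bounded injective linear operator between real Hilbert spaces, and let $\|Ax^\dagger-y^\delta\|\le\delta$. Let $B$ be self-adjoint in $X$ with a positive lower bound. After rescaling we may assume $B\ge I$. We write $\|x\|_r=\|B^rx\|$, denote by $P_s$ the spectral projection of $B$ for $(0,s]$, and put $Q_s=I-P_s$. We shall use the interpolation inequality [1, Proposition 8.19]
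$$
\|x\|_t\le\|x\|_{-a}^{(s-t)/(a+s)}\|x\|_s^{(a+t)/(a+s)},\qquad -a\le t\le s,\quad s>-a. \tag{2.1}
$$

For $\alpha,\beta\ge0$, not both zero, let $x^\delta(\alpha,\beta)$ minimize
$$
\|Ax-y^\delta\|^2+\alpha\|Bx\|^2+\beta\|x\|^2,
$$
where a term with zero weight is omitted. Given $c\ge1$, the *discrepancy curve* consists of the pairs with
$$
\|Ax^\delta(\alpha,\beta)-y^\delta\|=c\delta. \tag{2.2}
$$
Along a ray $\{\theta(\alpha,\beta):\theta>0\}$ we have ordinary Tikhonov regularization, whose residual increases continuously from $\operatorname{dist}(y^\delta,R(A))$ to $\|y^\delta\|$. Thus every ray meets the curve exactly once if $c\delta$ lies strictly between these two numbers.

**Assumption A1.** For some $m,a>0$ we have $m\|x\|_{-a}\le\|Ax\|$ for all $x\in X$.

**Assumption A2.** For some $E,p>0$ we have $\|x^\dagger\|_p\le E$.

We also fix $b\in[0,a]$ and $M$ such that
$$
\|Ax\|\le M\|x\|_{-b},\qquad x\in X. \tag{2.3}
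$$
This is no further restriction, since $b=0$, $M=\|A\|$ is always admissible. The case $b=a$ is the two-sided link condition.

For $q>-a$ put
$$
\varepsilon=\frac{(c+1)\delta}{m},\qquad \sigma_q=\Big(\frac E\varepsilon\Big)^{1/(a+q)},\qquad \omega_q=\varepsilon\sigma_q^a=E\sigma_q^{-q}=E^{\frac a{a+q}}\varepsilon^{\frac q{a+q}}.
$$
We call a parameter choice *order optimal* if, for small $\delta$, its error is at most a constant times $\omega_p$, uniformly over the noise and over the solutions satisfying A2.

To the two penalties we attach the indices
$$
q_0=\min\{p,a\},\qquad
q_1=\begin{cases}\min\{p,a+2\},&p\ge1,\\[2pt] p-\dfrac{(a-b)(1-p)}{1+b},&p<1.\end{cases}
$$
Both are at most $p$, and
$$
a+q_1=\frac{(a+1)(p+b)}{1+b}>0\qquad\text{for }p<1. \tag{2.4}
$$
Let $U_r=\sigma_{q_r}$ for $r=0,1$, and let $h(t)=\alpha t^{2a+2}+\beta t^{2a}$. Define $u>0$ by
$$
h(u)=\alpha U_1^{2a+2}+\beta U_0^{2a}. \tag{2.5}
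$$
The number $u$ is constant along each ray. It moves monotonically from $U_1$ at $\beta=0$ to $U_0$ at $\alpha=0$. It will be convenient to write $\alpha_0=\beta$ and $\alpha_1=\alpha$ in Sections 2–4.

**Theorem 2.1.** *Let A1 and A2 hold, and let $(\alpha,\beta)$ satisfy (2.2). Then*
$$
\|x^\delta(\alpha,\beta)-x^\dagger\|\le C\,\varepsilon u^a \tag{2.6}
$$
*in each of the following cases.*

*(i) If $p\ge1$ or $\alpha=0$, then (2.6) holds with $C=\sqrt2$.*

*(ii) If $p<1$, $c>1$ and $\varepsilon\le E$, then (2.6) holds with $C=1+\sqrt2K$, where*
$$
K=\max\{2,K_0^{(1-p)/(p+b)}\},\qquad K_0=\frac{M(c+1)}{m(c-1)}.
$$

*Proof.* Write $x^\delta=x^\delta(\alpha,\beta)$. Sums below run over those $r\in\{0,1\}$ for which $\alpha_r>0$. Suppose that $z\in X$, $\eta>0$ and $\lambda_r\in[r,a+2r]$ satisfy, for these $r$,
$$
\|Az-y^\delta\|\le c\delta,\qquad \|x^\delta-z\|_{-a}\le\eta,\qquad \|z\|_{\lambda_r}\le\eta U_r^{a+\lambda_r}. \tag{2.7}
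$$
We first show that
$$
\|x^\delta-z\|\le\sqrt2\,\eta u^a. \tag{2.8}
$$

We may assume $d=x^\delta-z\ne0$. The Euler equation and (2.2) give
$$
\sum\alpha_r\langle B^rx^\delta,B^rd\rangle=\langle y^\delta-Ax^\delta,Ad\rangle
=\langle y^\delta-Ax^\delta,y^\delta-Az\rangle-c^2\delta^2\le0. \tag{2.9}
$$
Hence
$$
\sum\alpha_r\|d\|_r^2\le\sum\alpha_r\|z\|_{\lambda_r}\|d\|_{2r-\lambda_r}.
$$
Define $v_0$, and also $v_1$ if $\alpha>0$, by $\|d\|_r=\eta v_r^{a+r}$. By (2.1) we have $\|d\|_t\le\eta v_r^{a+t}$ for $-a\le t\le r$. In particular $v_0\le v_1$ if $\alpha>0$.

Take $t=2r-\lambda_r$ and apply Young's inequality with $\vartheta_r=(a+\lambda_r)/(2a+2r)\in[\frac12,1]$. This gives
$$
\sum\alpha_rv_r^{2a+2r}\le\sum\alpha_rU_r^{a+\lambda_r}v_r^{a+2r-\lambda_r}
\le\sum\alpha_r\big(\vartheta_rU_r^{2a+2r}+(1-\vartheta_r)v_r^{2a+2r}\big).
$$
Consequently
$$
\tfrac12h(v_0)\le\sum\alpha_r\vartheta_rv_r^{2a+2r}\le\sum\alpha_r\vartheta_rU_r^{2a+2r}\le h(u).
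$$
Since $2h(u)\le h(2^{1/(2a)}u)$, we obtain $v_0^a\le\sqrt2u^a$, which is (2.8).

(i) Take $z=x^\dagger$, $\eta=\varepsilon$ and $\lambda_r=q_r$. Assumption A1 and (2.2) give $\|x^\delta-x^\dagger\|_{-a}\le\varepsilon$. Moreover $\|x^\dagger\|_{q_r}\le E=\varepsilon U_r^{a+q_r}$. Thus (2.7) holds, and (2.8) is the assertion.

(ii) As is customary for oversmoothing penalties (cf. [5]), we compare with a smoothed solution. Define $T$ by $T^{p+b}=K_0E/\varepsilon$ and put $z=P_Tx^\dagger$. By (2.3),
$$
\|A(x^\dagger-z)\|\le MET^{-p-b}=(c-1)\delta.
$$
Therefore $\|Az-y^\delta\|\le c\delta$ and $\|x^\delta-z\|_{-a}\le2\varepsilon$. Furthermore $\|z\|_{q_0}\le E$, and by (2.4)
$$
\|z\|_1\le ET^{1-p}=K_0^{\frac{1-p}{p+b}}\,\varepsilon\,(E/\varepsilon)^{\frac{1+b}{p+b}}\le K\varepsilon U_1^{a+1}.
$$
So (2.7) holds with $\eta=K\varepsilon$, $\lambda_0=q_0$ and $\lambda_1=1$.

Finally, $\|x^\dagger-z\|_{-a}\le\varepsilon$ and $\|x^\dagger-z\|_p\le E$ imply $\|x^\dagger-z\|\le\omega_p$ by (2.1). Since $\varepsilon\le E$ and $q_r\le p$, we have $u\ge\sigma_p$, that is, $\omega_p\le\varepsilon u^a$. The triangle inequality and (2.8) complete the proof. ∎

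**Remark 2.2.** For $1\le p\le a$ we have $u=\sigma_p$ on the whole curve, and (2.6) becomes $\sqrt2\,\omega_p$. The bound in [10, Theorem 2.1] is $2^{a/(a+p)}\omega_p\ge\sqrt2\,\omega_p$. The duality and interpolation steps above follow [10] and the one-parameter theory [8]. The proof in [10], however, separates the two penalties and thereby discards their weights.

**Remark 2.3.** Let $\max\{1,a\}\le p\le a+2$, so that $U_1=\sigma_p$ and $U_0^{2a}=\sigma_p^{a+p}$. If $\beta\le L\alpha\sigma_p^{a+2-p}$, then (2.5) gives $u^{2a+2}\le(1+L)\sigma_p^{2a+2}$. The error is then at most $\sqrt{2(1+L)}\,\omega_p$. In particular, all points with bounded $\beta/\alpha$ are order optimal for $1\le p\le a+2$.

This applies to the balanced discrepancy principle of [7], which adds the equation $\alpha\|Bx^\delta\|^2=\beta\|x^\delta\|^2$ to (2.2). Fix $x^\dagger\ne0$ and $1\le p\le a+2$. Comparing the values of the functional at $x^\delta$ and $x^\dagger$ gives
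$$
\beta\,(2\|x^\delta\|^2-\|x^\dagger\|^2)\le\alpha\|Bx^\dagger\|^2 .
$$
By Theorem 2.1, $x^\delta\to x^\dagger$ as $\delta\to0$. Hence $\beta/\alpha$ stays bounded, and the error is $O(\delta^{p/(a+p)})$ with a constant depending on $x^\dagger$.

## 3. A data-driven point on the discrepancy curve

The favourable part of the curve depends on the unknown $p$. To find it, observe that all solutions on the curve nearly agree at low frequencies of $B$, whereas $x^\dagger$ is small at high frequencies. We therefore look for a solution whose high-frequency part is small beyond a level at which the candidates still agree.

### 3.1. The selection rule

Let $\Gamma\subset X$ be a finite nonempty set, and let $\mathcal P$ be a nonempty family of commuting orthogonal projections. Put
$$
\operatorname{spr}(P)=\max_{x,x'\in\Gamma}\|P(x-x')\|,\qquad
J(x)=\inf_{P\in\mathcal P}\big(\|x-Px\|+\operatorname{spr}(P)\big).
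$$
Selection by pairwise comparison is an idea of Lepskii [9], developed by Goldenshluger and Lepski [4]. Here the observed spread of the candidates replaces the known bound for the propagated noise that those methods use.

**Lemma 3.1.** *If $\hat x$ minimizes $J$ over $\Gamma$, then for every $x^\dagger\in X$*
$$
\|\hat x-x^\dagger\|\le3\min_{x\in\Gamma}\|x-x^\dagger\|+2\inf_{P\in\mathcal P}\big(\|x^\dagger-Px^\dagger\|+\operatorname{spr}(P)\big).
$$

*Proof.* Let $x,x'\in\Gamma$ and $P,P'\in\mathcal P$, and put $Q=I-P$, $Q'=I-P'$. Since the projections commute,
$$
x-x'=P(x-x')+QP'(x-x')+Q'Qx-QQ'x'.
$$
Taking norms and then infima gives $\|x-x'\|\le J(x)+J(x')$. Hence, for every $x\in\Gamma$,
$$
\|\hat x-x\|\le2J(x)\le2\|x-x^\dagger\|+2J(x^\dagger).
$$
The triangle inequality finishes the proof. ∎

**Algorithm 1.** Input: $A$, $B$, $y^\delta$, $\delta$, a constant $c>1$, and a finite set of parameter rays containing both coordinate axes.

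1. If $\|y^\delta\|\le c\delta$, return $\hat x=0$.
2. Solve (2.2) on each ray, and collect the regularized solutions in $\Gamma$.
3. Return a minimizer $\hat x$ of $J$ over $\Gamma$, with $\mathcal P=\{P_s:s>0\}$.

None of $a,b,m,M,p,E$ is used, and no spectral decomposition of $A$ is needed. In a discretization with a known eigenbasis of $B$, step 3 only requires cumulative sums of squared coefficients.

### 3.2. Error analysis

Put $q^*=\max\{q_0,q_1\}$.

**Theorem 3.2.** *Let A1 and A2 hold, and let $\hat x$ be given by Algorithm 1. If $p\in(0,a]\cup[1,a+2]$, then*
$$
\|\hat x-x^\dagger\|\le11\,E^{\frac a{a+p}}\Big(\frac{(c+1)\delta}m\Big)^{\frac p{a+p}}. \tag{3.1}
$$
*For every $p>0$ and $\varepsilon\le E$ we have*
$$
\|\hat x-x^\dagger\|\le C\omega_{q^*}, \tag{3.2}
$$
*where $C$ depends only on $b,p,c$ and $M/m$.*

*Proof.* If $\|y^\delta\|\le c\delta$, then $\|x^\dagger\|_{-a}\le\varepsilon$, and the error is $\|x^\dagger\|\le\omega_p$ by (2.1).

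Otherwise, A1 and (2.2) give $\|x-x'\|_{-a}\le2\varepsilon$ for $x,x'\in\Gamma$. Thus $\operatorname{spr}(P_s)\le2\varepsilon s^a$, while $\|Q_sx^\dagger\|\le Es^{-p}$. Lemma 3.1 with $s=\sigma_p$ yields
$$
\|\hat x-x^\dagger\|\le3\min_{x\in\Gamma}\|x-x^\dagger\|+6\omega_p. \tag{3.3}
$$
By Theorem 2.1(i), the candidate with $\alpha=0$ has error at most $\sqrt2\omega_p$ if $p\le a$. The same holds for the candidate with $\beta=0$ if $1\le p\le a+2$. Since $3\sqrt2+6<11$, this proves (3.1).

For general $p$, Theorem 2.1 bounds the errors of these two candidates by constant multiples of $\omega_{q_0}$ and $\omega_{q_1}$. As $\omega_p\le\omega_{q^*}$ for $\varepsilon\le E$, (3.2) follows. ∎

The order optimality of each axis in its own range is classical. The new assertion in (3.1) is that one rule covers both ranges with an absolute constant. By (3.3), the rule also benefits, up to the term $6\omega_p$, from any interior candidate that is better for the given data.

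## 4. Sharpness of the bounds

We now show that (2.6) is attained on every ray. We also show that (3.2) cannot be improved by parameters off the curve, even if they are chosen with knowledge of $x^\dagger$. These are worst-case statements, in which the solution may depend on $\delta$.

**Theorem 4.1.** *Let $a>0$ and $0\le b\le a$. There are operators $A,B$ satisfying A1 and (2.3) with $m=\frac12$ and $M=2$ that have the following properties. For all $p>0$ and $c\ge1$ there is $\kappa=\kappa(a,b,p,c)>0$ such that, whenever $0<\delta<E/(16c)$:*

*(i) For every ray there are $x^\dagger$ satisfying A2 and data of noise level $\delta$ for which the ray meets the discrepancy curve, and at that point*
$$
\|x^\delta(\alpha,\beta)-x^\dagger\|\ge\kappa\,\varepsilon u^a.
$$

*(ii) There are $x^\dagger$ satisfying A2 and data of noise level $\delta$ for which*
$$
\inf_{\alpha,\beta\ge0,\ \alpha+\beta>0}\|x^\delta(\alpha,\beta)-x^\dagger\|\ge\kappa\,\omega_{q^*}.
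$$

*Proof. The operators.* Let $t$ run through the dyadic numbers $1,2,4,\dots$. Let $X=Y$ have an orthonormal basis consisting of vectors $e_t$, $f_{t,j}$, $g_{t,j}$, $j=1,2,3$. Define $s=s_{t,j}$ and $\mu=\mu_{t,j}$ as follows.

| $j$ | $s$ | $\mu$ |
|---|---|---|
| 1 | $t$ | $t^{-a}$ |
| 2 | $1$ | $1$ |
| 3 | $t^{(a+1)/(b+1)}$ | $s^{-b}$ |

Omitting indices, we set
$$
Be=te,\quad Bf=sf,\quad Bg=tg,\qquad Ae=t^{-a}e,\quad Af=\mu f,\quad Ag=t^{-a}(f+g).
$$
On each block $\operatorname{span}\{f,g\}$ the matrix of $A$ is $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)\operatorname{diag}(\mu,t^{-a})$. The first factor has singular values in $[\frac12,2]$, and $s^{-a}\le\mu\le s^{-b}$. Hence
$$
\tfrac12\|x\|_{-a}\le\|Ax\|\le2\|x\|_{-b}.
$$
The range of $A$ is dense. Note also that $\varepsilon=2(c+1)\delta<E$.

*The regularized solutions.* We use finite sums with $\tau_t\ge0$ and a dyadic number $W$:
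$$
x^\dagger=\sum_t\tau_t\sum_{j=1}^3s_{t,j}^{-p}f_{t,j},\qquad y^\delta=Ax^\dagger+\delta e_W .
$$
Then $\|x^\dagger\|_p^2=3\sum\tau_t^2$. The minimization splits over the blocks, and the coordinate $e_W$ gives
$$
\|x^\delta-x^\dagger\|\ge\frac{\delta W^a}{1+h(W)}. \tag{4.1}
$$

In the block $(t,j)$ put $\zeta=\mu s^{-p}\tau_t$ and $k=(\alpha s^2+\beta)/\mu^2$. Write the component of $x^\delta$ as $\mu^{-1}\xi f+t^a\eta g$. Then $(\xi,\eta)$ minimizes
$$
(\xi+\eta-\zeta)^2+\eta^2+k\xi^2+h(t)\eta^2.
$$
With $\Delta=(1+k)(2+h(t))-1$, the solution is
$$
\xi=\frac{\zeta(1+h(t))}\Delta,\qquad \eta=\frac{\zeta k}\Delta,\qquad \zeta-\xi-\eta=k\xi.
$$
Put $\rho=\zeta\min\{1,k\}$. Since $\Delta\le2(1+k)(1+h(t))$, the residual in this block is at least $\rho/4$. The error in the coordinate $g$ is at least $t^a\rho/(4(1+h(t)))$.

Let $\pi_r(t)=\min\{1,\alpha_rt^{2a+2r}\}$. For each $r\in\{0,1\}$, one of the three blocks satisfies
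$$
\zeta\ge\tau_tt^{-a-q_r}\qquad\text{and}\qquad\rho\ge\tau_tt^{-a-q_r}\pi_r(t).
$$
Indeed, the following cases are exhaustive.

- If $q_r=p$, take $j=1$. Then $\zeta=\tau_tt^{-a-p}$ and $k=h(t)\ge\alpha_rt^{2a+2r}$.
- If $q_r=a+2r$, take $j=2$. Then $\zeta=\tau_t$ and $\min\{1,k\}\ge\min\{1,\alpha_r\}\ge t^{-2a-2r}\pi_r(t)$.
- If $r=1$ and $p<1$, take $j=3$. Then $\zeta=\tau_tt^{-a-q_1}$ by (2.4), and $k\ge\alpha s^{2+2b}=\alpha t^{2a+2}$.

Thus, for all $t$ and both values of $r$,
$$
\|Ax^\delta-y^\delta\|\ge\tfrac14\tau_tt^{-a-q_r}\pi_r(t),\qquad
\|x^\delta-x^\dagger\|\ge\frac{\tau_tt^{-q_r}\pi_r(t)}{4(1+h(t))}. \tag{4.2}
$$

(i) Let $t_r$ be the largest dyadic number with $Et_r^{-a-q_r}>16c\delta$. Put $\tau_t=E/4$ for $t\in\{t_0,t_1\}$ and $\tau_t=0$ otherwise. Let $W$ be the largest dyadic number not exceeding $u$; it exists because $u\ge1$. Then A2 holds and $\|y^\delta\|>c\delta$, so the ray meets the curve.

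At that point the first inequality in (4.2) forces $\pi_r(t_r)<1$, that is, $\alpha_rt_r^{2a+2r}<1$. Maximality of $t_r$ and $16c\delta\le8\varepsilon$ give $U_r\le2\cdot8^{1/(a+q_r)}t_r$. By (2.5),
$$
h(W)\le h(u)\le C'
$$
with $C'=C'(a,b,p)$. Now (4.1) bounds the error from below by $\delta(u/2)^a/(1+C')$.

(ii) Let $W$ be the largest dyadic number not exceeding $\sigma_{q^*}$. Put
$$
\tau_t=\gamma E(t/W)^{q^*}\quad(t\le W),\qquad \tau_t=0\quad(t>W),\qquad \gamma=\sqrt{(1-4^{-q^*})/3}.
$$
Since $q^*\ge q_0>0$, A2 holds. Moreover $\tau_t\ge\gamma\omega_{q^*}t^{q^*}$ for $t\le W$. Let $(\alpha,\beta)$ be arbitrary.

If $h(W)\le1$, then by (4.1) the error is at least $\frac12\delta(\sigma_{q^*}/2)^a$, a constant multiple of $\omega_{q^*}$.

If $h(1)>1$, then in the block $(1,2)$ we have $k=h(1)$ and $\rho=\tau_1$. The data are exact in this block, so $\|A(x^\delta-x^\dagger)\|\ge\tau_1/4$. As $\|A\|\le2$, the error is at least $\gamma\omega_{q^*}/8$.

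In the remaining case there is a dyadic $t<W$ with $h(t)\le1<h(2t)$. For some $r$ we then have $\alpha_r(2t)^{2a+2r}>\frac12$, and hence $\pi_r(t)\ge2^{-2a-3}$. The second inequality in (4.2) gives
$$
\|x^\delta-x^\dagger\|\ge2^{-2a-6}\gamma\,\omega_{q^*}t^{q^*-q_r}\ge2^{-2a-6}\gamma\,\omega_{q^*}.\qquad∎
$$

**Corollary 4.2.** *Let $c>1$ and fix $a$ and $b$. Each statement in the table holds for all pairs $(A,B)$ satisfying A1 and (2.3) if and only if $p$ lies in the indicated set.*

| | $b<a$ (in particular, A1 alone) | $b=a$ |
|---|---|---|
| Every point of the curve is order optimal | $[1,a]$ | $(0,a]$ |
| Algorithm 1 is order optimal | $(0,a]\cup[1,a+2]$ | $(0,a+2]$ |
| Some choice of $(\alpha,\beta)$ is order optimal | $(0,a]\cup[1,a+2]$ | $(0,a+2]$ |

*Proof.* If $q<p$, then $\omega_q/\omega_p\to\infty$ as $\delta\to0$. By Theorems 2.1 and 4.1(i), the first statement is therefore equivalent to $q_0=q_1=p$. By Theorems 3.2 and 4.1(ii), each of the other two is equivalent to $q^*=p$; here the output $\hat x=0$ is the limit of $x^\delta(0,\beta)$ as $\beta\to\infty$. The definitions of $q_0$ and $q_1$ give the table. ∎

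## 5. Generalization to several penalizing operators

Let $B_1,\dots,B_l\ge I$ be self-adjoint. We consider the minimizers of
$$
\|Ax-y^\delta\|^2+\sum_{i=1}^l\alpha_i\|B_ix\|^2+\beta\|x\|^2
$$
whose residual equals $c\delta$.

In [10, Theorem 4.1], every $B_i$ satisfies A1 and A2 with the same constants, and $1\le p\le a$. Under those assumptions on the operators, (2.6) holds for **all** $p\ge1$, with $C=\sqrt2$ and $\alpha=\sum\alpha_i$. To see this, define $v_i$ by $\|B_id\|=\varepsilon v_i^{a+1}$ in the proof of Theorem 2.1(i). Each term is estimated in its own Hilbert scale, and each $v_i$ is at least $v_0$. No commutativity is needed for this.

### 5.1. A joint link condition

From now on we assume that the spectral projections of the $B_i$ commute, as they do for derivatives in different coordinate directions on a torus. We no longer require any single $B_i$ to be linked to $A$.

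**Assumption A3.** For some $m>0$ and $a_i\ge0$, not all zero,
$$
m\|B_1^{-a_1}\cdots B_l^{-a_l}x\|\le\|Ax\|,\qquad x\in X.
$$

**Assumption A4.** For some $E>0$ and $p_i>0$ we have $\|B_i^{p_i}x^\dagger\|\le E$, $i=1,\dots,l$.

By Hölder's inequality, the separate link conditions of [10] imply A3 whenever $\sum a_i=a$. Assumption A3 also covers tensor products of operators each satisfying A1 in its own variable. Put
$$
\nu=\sum_{i=1}^l\frac{a_i}{p_i},\qquad \omega=E^{\frac\nu{1+\nu}}\varepsilon^{\frac1{1+\nu}}.
$$

We run Algorithm 1, with $c>1$, on the rays through $(0,\dots,0,1)$ and
$$
(2^{-k_1},\dots,2^{-k_l},0),\qquad k_i\in\{0,\dots,N\}.
$$
For $\mathcal P$ we take the joint spectral projections of $(B_1,\dots,B_l)$ for all boxes $\prod(0,s_i]$.

**Theorem 5.1.** *Let the $B_i$ commute, let A3 and A4 hold, and let $1\le E/\varepsilon\le2^{N/2}$. Assume that either*
$$
\nu\ge1,\qquad\text{or}\qquad \min_ip_i\ge1\ \text{ and }\ \nu+\frac2{\max_ip_i}\ge1. \tag{5.1}
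$$
*Then $\|\hat x-x^\dagger\|\le18\,l\,\omega$.*

The choice $N=\lceil3\log_2(1/\delta)\rceil$ meets the condition on $E/\varepsilon$ for all small $\delta$, without knowledge of $a_i,p_i,m,E$.

*Proof.* Functions of $s=(s_1,\dots,s_l)$ act on $X$ through the joint functional calculus. Put
$$
S_i=(E/\omega)^{1/p_i},\qquad H(s)=\max_i(s_i/S_i)^{p_i},\qquad G(s)=\prod_is_i^{a_i}.
$$
Let $P\in\mathcal P$ belong to the box $\{H\le1\}$, and let $Q=I-P$. Since $\prod S_i^{a_i}=\omega/\varepsilon$ and $H^2\le\sum(s_i/S_i)^{2p_i}$, we have
$$
G\le(\omega/\varepsilon)H^\nu,\qquad \|Qx^\dagger\|\le\|Hx^\dagger\|\le\sqrt l\,\omega. \tag{5.2}
$$
In particular, A3 gives
$$
\|Px\|\le\frac{\omega}{m\varepsilon}\|Ax\|,\qquad x\in X. \tag{5.3}
$$
If $\|y^\delta\|\le c\delta$, these inequalities yield $\|x^\dagger\|\le(1+\sqrt l)\omega$, and we are done. Otherwise (5.3) gives $\operatorname{spr}(P)\le2\omega$.

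We claim that for one of the rays the penalty is a multiple of $\|w^{1/2}x\|^2$, where
$$
wG\le2l(\omega/\varepsilon)H\ \text{ on }\{H\le1\},\qquad 1\le w\le2lH^2\ \text{ on }\{H>1\}. \tag{5.4}
$$
If $\nu\ge1$, take $w=1$ and use (5.2). In the second case of (5.1) we have $1\le S_i\le E/\varepsilon$, so $k_i=\lfloor2\log_2S_i\rfloor$ lies in $\{0,\dots,N\}$. The function $w=\sum2^{-k_i}s_i^2$ satisfies
$$
\sum(s_i/S_i)^2\le w\le2\sum(s_i/S_i)^2\le2\sum H^{2/p_i}.
$$
On $\{H>1\}$ this gives the second part of (5.4), because all $p_i\ge1$. On $\{H\le1\}$ it gives $wG\le2l(\omega/\varepsilon)H^{\nu+2/\max p_i}$, and the first part follows from (5.1).

Let $x\in\Gamma$ belong to this ray, and put $d=x-x^\dagger$ and $R=\|w^{1/2}d\|$. By A3, $\|G^{-1}d\|\le\varepsilon$. The computation (2.9) with $z=x^\dagger$, followed by (5.4) and (5.2), yields
$$
R^2\le-\langle w^{1/2}x^\dagger,w^{1/2}d\rangle
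\le\|wGPx^\dagger\|\,\varepsilon+\|w^{1/2}Qx^\dagger\|\,R
\le2l^{3/2}\omega^2+\sqrt2\,l\omega R.
$$
Hence $R\le\sqrt2(l^{3/4}+l)\omega\le3l\omega$. By (5.3) and (5.4),
$$
\|d\|\le\|Pd\|+\|Qd\|\le\omega+R\le4l\omega.
$$
Lemma 3.1 now gives $\|\hat x-x^\dagger\|\le12l\omega+2(\sqrt l+2)\omega\le18l\omega$. ∎

**Remark 5.2.** No method can guarantee a better order than $\omega$ under A3 and A4. On $\ell^2(\mathbb N^l)$ let $B_ie_n=n_ie_n$ and $A=m\prod B_i^{-a_i}$, and assume $\varepsilon\le E$. Take $n_i=\lfloor S_i\rfloor$ and $\tau=2^{-\sum a_i}\omega/(c+1)$. Both $\tau e_n$ and $-\tau e_n$ satisfy A4 and are compatible with $y^\delta=0$. Every method therefore has error at least $\tau$ for one of them.

### 5.2. Comparison with one-parameter regularization

Let $X=Y=\ell^2(\mathbb N^2)$ and
$$
B_ie_n=n_ie_n,\qquad A=(B_1B_2)^{-1/6},\qquad p_1=1,\quad p_2=2,\quad E=1.
$$
Neither $B_1$ nor $B_2$ satisfies A1 for any $a$, so [10, Theorem 4.1] does not apply. Here $\nu=\frac14$, and Theorem 5.1 gives the rate $\delta^{4/5}$. This rate is lost as soon as the ratios of the parameters are fixed, since $\frac{16}{21}<\frac45$.

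**Proposition 5.3.** *In this example, fix a nonzero vector $(\alpha_1,\alpha_2,\beta)$ with nonnegative entries. There is $\kappa>0$ such that, for every $\delta\in(0,1)$, some $x^\dagger$ satisfying A4 and some data of noise level $\delta$ give*
$$
\inf_{\theta>0}\|x^\delta(\theta\alpha_1,\theta\alpha_2,\theta\beta)-x^\dagger\|\ge\kappa\,\delta^{16/21}.
$$

*Proof.* Put $h_n=(\alpha_1n_1^2+\alpha_2n_2^2+\beta)(n_1n_2)^{1/3}$. For $x^\dagger=\tau e_n$ and $y^\delta=Ax^\dagger+\delta e_{n'}$ with $n'\ne n$, the error is at least
$$
\max\Big\{\frac{\tau\theta h_n}{1+\theta h_n},\ \frac{\delta(n_1'n_2')^{1/6}}{1+\theta h_{n'}}\Big\}. \tag{5.5}
$$

Suppose that $\alpha_1\alpha_2>0$. Take
$$
n=(k^2,k),\quad \tau=k^{-2},\quad n'=(j,j),\qquad k=\lceil\delta^{-8/21}\rceil,\quad j=\lceil\delta^{-5/7}\rceil.
$$
Then A4 holds, and both $h_n$ and $h_{n'}$ are comparable to $\delta^{-40/21}$. If $\theta h_n\ge1$, the first term in (5.5) is at least $k^{-2}/2$. Otherwise $\theta h_{n'}$ is bounded independently of $\delta$, and the second term is at least a constant times $\delta j^{1/3}$. Both bounds have order $\delta^{16/21}$.

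Suppose that $\alpha_2=0$. Take $n=(1,1)$, $\tau=1$ and $n'=(1,j)$ with $j=\lceil\delta^{-2}\rceil$, so that $h_{n'}=j^{1/3}h_n$. If $\theta h_n\ge\delta^{2/3}$, the first term is at least $\delta^{2/3}/2$. Otherwise $\theta h_{n'}\le2$, and the second term is at least $\delta^{2/3}/3$. If $\alpha_1=0$, use $n'=(j,1)$ instead. Since $\delta^{2/3}\ge\delta^{16/21}$, the proof is complete. ∎
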